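# Limits of Marginal Relaxation: Worst-Case Velocity Error of Unbalanced W-Flow on Finite Supports

Claude

*Autonomous unpublished manuscript*

## Abstract

Unbalanced W-Flow (Jeon et al., 2026) trains a one-step generator with a velocity estimated from minibatches of size $B$. On fixed finite supports, the mean squared error of this estimate is $A_\tau/B$ to leading order, and $A_\tau$ stays bounded as matched modes separate. We determine how far these guarantees can be improved over distributions whose atoms have mass at least $1/N$. Let $r=\tau/\varepsilon\ge1$ be the ratio of the marginal penalty to the entropic regularization. With no assumption on geometry or dimension, we prove $A_\tau\le C\tau N\sqrt r\,\log^{3/2}(er)$. A one-dimensional example attains this order, including the logarithm, when $r\ge C_0\log N$ and $r\log r\le N^2$. We then show that the leading coefficient can underestimate the required batch size by a polynomial factor. For large $N$ and $r\ge C_0\log^2N$, the worst-case batch size needed to bring the error below a small constant times $\tau$ is
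$$N\min\{r^2,\ (Nr)^{2/3},\ N^2\},$$
up to logarithmic factors in $N$ and $r$. The minibatch field attains this batch size, and examples in dimension $N$ show that no estimator does better.

## 1 Introduction

W-Flow (Han et al., 2026) regresses a generator onto particle updates computed by balanced entropic transport between minibatches. Jeon et al. (2026) introduced UW-Flow, which penalizes deviations from the marginals instead of forbidding them. They showed that the balanced velocity error grows with the distance between modes, while the leading coefficient $A_\tau$ of the unbalanced error remains bounded when the modes are matched.

Their analysis leaves two quantities undetermined. The first is the true size of $A_\tau$. If all atoms have mass at least $1/N$, their bound is a geometric factor times $N^2(1+r)^2$, where $r=\tau/\varepsilon$. The second is the error at a given batch size, because their expansion holds as $B\to\infty$ with an instance-dependent remainder.

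We first show that $A_\tau\le C\tau N\sqrt r\log^{3/2}(er)$ for every such pair of distributions and every $r\ge1$. The modes need not be matched or separated. This order is exact when $r\ge C_0\log N$ and $r\log r\le N^2$.

We next bound the error at every batch size and prove a minimax lower bound for large $N$ and $r\ge C_0\log^2N$. The two bounds locate the critical batch size up to logarithms, and it is much larger than the leading term predicts. At $r=\sqrt N$, for example, $A_\tau/B$ is negligible compared with $\tau$ on every instance once $B\gg N^{5/4}\log^{3/2}N$. Nevertheless, every estimator has worst-case error of order at least $\tau$ until $B$ reaches order $N^2/\log^3N$.

Both results come from viewing unbalanced transport as an electrical network in which current leaks at rate $1/r$. In the linearized network, independent mass fluctuations largely cancel. In the exact network, a nearly unused edge can gain flow but has almost none to lose. Such edges rectify the fluctuations, which then add up with a common sign.

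## 2 Related Work

**Relaxed transport for one-step generation.** UW-Flow uses the divergence of Séjourné et al. (2019). Fatras et al. (2021) studied unbalanced minibatch losses, and Shen et al. (2026) relax one marginal at a time in W-Flow. The closest work is Jeon et al. (2026), from which we take the fixed-support model and the error criterion. Our linearized network is a rewriting of their linear response.

**Statistical analysis of transport estimates.** Rigollet and Stromme (2025) proved parametric rates for balanced entropic maps. Pooladian et al. (2023) and Gonzalez and Mena (2026) treat a finitely supported marginal, and the latter show with two atoms that the rate $1/B$ is optimal. Andrade et al. (2026) bound the sampling error of unbalanced plans on compact domains, using a curvature constant that is exponentially small in $\|c\|_\infty/\varepsilon$. To our knowledge, no earlier work determines the joint dependence of the unbalanced velocity error on $N$ and $\tau/\varepsilon$.

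**Electrical flows and moment matching.** The Laplacian structure of dual transport Hessians is standard (Kitagawa et al., 2019). Bansil and Kitagawa (2022) proved a balanced semi-discrete stability bound analogous to our $N^2$ estimate. Bounds on the $\ell_1$ norm of electrical flows appear in Schild et al. (2018) and Gurel-Gurevich et al. (2026). Combining Cauchy–Schwarz with entropy, as in Lemma 3, is an established technique for random walks (Benjamini et al., 2015). Our minimax argument uses moment-matched priors (Lepski et al., 1999; Cai and Low, 2011), built from Chebyshev polynomials in the manner of Wu and Yang (2019).

## 3 Preliminaries

We recall the velocity field (Sec. 3.1) and the known bounds on its sampling error (Sec. 3.2).

### 3.1 The Unbalanced Velocity

Let $q$ and $p$ be probability measures with finitely many atoms $x_i$ and $y_j$, of masses $w_i$ and $w_j$. Write $d_{ij}=y_j-x_i$ and $c_{ij}=|d_{ij}|^2/2$. The unbalanced plan $\pi$ minimizes
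$$\Phi(\gamma)=\sum_{ij}c_{ij}\gamma_{ij}+\tau\,\mathrm{KL}(\gamma_1\|q)+\tau\,\mathrm{KL}(\gamma_2\|p)+\varepsilon\,\mathrm{KL}(\gamma\|q\otimes p)$$
over $\gamma\ge0$. Here $\gamma_1,\gamma_2$ are the marginals of $\gamma$, and KL is the generalized divergence. The UW-Flow velocity is
$$V=U_{q,p}-U_{q,q},\qquad U_{q,p}(x_i)=\frac1{w_i}\sum_j\pi_{ij}d_{ij}.$$

For an integer $N\ge2$, let $\mathcal C_N$ be the set of pairs $(q,p)$, in a Euclidean space of any dimension, whose atoms all have mass at least $1/N$. Throughout,
$$r=\frac\tau\varepsilon\ge1,\qquad \kappa=\frac1r,\qquad \lambda=\frac1{1+\kappa},\qquad \Gamma=\min\{r^2,(Nr)^{2/3},N^2\}.$$
The letters $c,C$ denote positive absolute constants, and $C_0$ is a sufficiently large absolute constant chosen last.

### 3.2 Finite-Batch Velocity Error

Draw independent batches $\widehat q,\widehat p,\widehat q'$ of size $B$ from $q,p,q$. With $\|\cdot\|_q$ denoting the $L^2(q)$ norm, set
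$$\widehat V=U_{\widehat q,\widehat p}-U_{\widehat q,\widehat q'},\qquad \mathcal E_\tau(B)=\mathbb E\|\widehat V-V\|_{\widehat q}^2 .$$
Let $\mathcal E_\infty(B)$ be the corresponding error for balanced transport. Propositions 1 and 2 of Jeon et al. (2026) give
$$\mathcal E_\infty(B)\ge\frac{\operatorname{Tr}\operatorname{Cov}(p)}B\quad(B\ge1),\qquad \mathcal E_\tau(B)=\frac{A_\tau}B+O(B^{-3/2}).\tag{1}$$
Here $A_\tau=\mathbb E\|L_\tau\|_q^2$, where $L_\tau$ is the linear term of $\sqrt B(\widehat V-V)$ in the three empirical mass vectors.

Their Appendix C shows that $A_\tau\le4HN^2(1+r)^2$, where $H$ bounds the conditional mean squared displacement from each source atom in both plans.

## 4 Worst-Case Finite-Batch Error

We first determine the worst-case leading coefficient (Sec. 4.1). We then bound the error at every batch size (Sec. 4.2) and give a lower bound for all estimators (Sec. 4.3).

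### 4.1 Sharp Order of the Leading Sensitivity

**Theorem 1 (Worst-case sensitivity).** *Every $(q,p)\in\mathcal C_N$ satisfies*
$$A_\tau\le C\tau N\sqrt r\,\log^{3/2}(er).$$
*If $r\ge C_0\log N$ and $r\log r\le N^2$, then some $(q,p)\in\mathcal C_N$ on the real line satisfies*
$$A_\tau\ge c\,\tau N\sqrt r\,\log^{3/2}(er).$$

The proofs are in Appendices B.1 and C.2. In the extremal example, a single mass fluctuation travels through about $\sqrt{r\log r}$ atoms before it leaks away. At each of them it redirects mass over a squared distance of order $\tau\log r$.

### 4.2 Velocity Error at Every Batch Size

**Theorem 2 (Non-asymptotic error).** *For every $(q,p)\in\mathcal C_N$ and every $B\ge1$,*
$$\mathcal E_\tau(B)\le C\tau\min\Big\{1,\ \frac{N\Gamma\log N\log(er)}B\Big\}.$$

The proof is in Appendix B.2. Combined with (1), it gives a comparison with balanced transport that needs neither matched modes nor a large batch.

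**Corollary 1 (Comparison at all batch sizes).** *If $(q,p)\in\mathcal C_N$ and $\operatorname{Tr}\operatorname{Cov}(p)>C\tau N\Gamma\log N\log(er)$, then $\mathcal E_\tau(B)<\mathcal E_\infty(B)$ for every $B\ge1$.*

### 4.3 A Lower Bound for Every Estimator

An *estimator* is any function of the three batches, possibly randomized, that returns a velocity at each sampled source point. It may also use $q$ and the support of $p$.

**Theorem 3 (Minimax lower bound).** *Let $N\ge C_0$, $r\ge C_0\log^2N$ and $1\le B\le cNr^2/\log^3N$. There are a source $q$ on $\mathbb R^N$ and a finite family of targets $p$ with common support, all with $(q,p)\in\mathcal C_N$, such that every estimator $\widetilde V$ satisfies*
$$\max_p\ \mathbb E\|\widetilde V-V\|_{\widehat q}^2\ge c\,\tau\min\Big\{1,\ \frac{N\Gamma}{B\log^3N}\Big\}.$$

The proof is in Appendix D. Since $\Gamma\le r^2$, the permitted range includes every $B\le cN\Gamma/\log^3N$. Theorems 2 and 3 therefore determine the batch size at which the minimax error falls below a small constant times $\tau$:

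| Range of $r=\tau/\varepsilon$ | Critical batch size, up to logarithms in $N$ and $r$ |
|---|---|
| $C_0\log^2N\le r\le\sqrt N$ | $Nr^2$ |
| $\sqrt N\le r\le N^2$ | $N^{5/3}r^{2/3}$ |
| $r\ge N^2$ | $N^3$ |

In the first regime the critical batch size is quadratic in $r$, although the worst-case $A_\tau$ grows only like $\sqrt r$, up to logarithms.

UW-Flow averages each update over several independent transport groups. This reduces variance but leaves the mean field $\overline V(x)=\mathbb E[\widehat V(X_1)\mid X_1=x]$ unchanged, where $X_1$ is the first source sample. Below the critical batch size, the mean field itself can be inaccurate.

**Corollary 2 (Averaging does not remove the error).** *If $N\ge C_0$, $r\ge C_0\log^2N$ and $1\le B\le cN\Gamma/\log^3N$, then $\|\overline V-V\|_q^2\ge c\tau$ for some $(q,p)\in\mathcal C_N$.*

## 5 Conclusion

On finite supports with a given minimum mass, marginal relaxation controls the minibatch velocity error uniformly over all geometries. In the stated parameter ranges, we found the exact order of the worst leading coefficient and, up to logarithms, the batch size that the best estimator needs. The two differ polynomially because exact transport can rectify fluctuations that cancel in its linearization.

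**Limitations.** The lower bounds are worst-case statements with large, unoptimized constants. They do not predict errors on image data at the values of $\tau/\varepsilon$ used in practice. Theorem 3 uses dimension $N$, leaves a logarithmic gap, and does not cover $B>cNr^2/\log^3N$. All results concern exactly solved transport problems, and none concerns the quality of a trained generator.

## References

- F. Andrade, G. Peyré, C. Poon. Sample complexity of unbalanced entropic OT. arXiv:2606.24987, 2026.
- M. Bansil, J. Kitagawa. Quantitative stability in the geometry of semi-discrete optimal transport. *IMRN*, 2022.
- I. Benjamini, H. Duminil-Copin, G. Kozma, A. Yadin. Disorder, entropy and harmonic functions. *Ann. Probab.*, 2015.
- T. Cai, M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, 2011.
- K. Fatras, T. Séjourné, R. Flamary, N. Courty. Unbalanced minibatch optimal transport; applications to domain adaptation. *ICML*, 2021.
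- T. Gonzalez, G. Mena. Statistical rates for entropic optimal transport in the discrete to subGaussian regime. arXiv:2609.26647, 2026.
- O. Gurel-Gurevich, A. Nachmias, S. Sachdeva. A tight bound on localization of electrical flows. Preprint, 2026.
- J. Han, P. Li, Q. Guo, R. Xu, S. Ermon, E. Candès. One-step generative modeling via Wasserstein gradient flows. arXiv:2605.11755, 2026.
- J. Jeon, M. Park, J. Choi, J. Kim, Y. Min, M. Sung. Unbalanced W-Flow: Unbalanced Wasserstein drifting under finite-batch marginal fluctuations. arXiv:2610.18552, 2026.
- J. Kitagawa, Q. Mérigot, B. Thibert. Convergence of a Newton algorithm for semi-discrete optimal transport. *JEMS*, 2019.
- O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *PTRF*, 1999.
- A.-A. Pooladian, V. Divol, J. Niles-Weed. Minimax estimation of discontinuous optimal transport maps: The semi-discrete case. *ICML*, 2023.
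- P. Rigollet, A. Stromme. On the sample complexity of entropic optimal transport. *Ann. Statist.*, 2025.
- A. Schild, S. Rao, N. Srivastava. Localization of electrical flows. *SODA*, 2018.
- T. Séjourné, J. Feydy, F.-X. Vialard, A. Trouvé, G. Peyré. Sinkhorn divergences for unbalanced optimal transport. arXiv:1910.12958, 2019.
- Y. Shen, M. Xia, J. Jing, L. Gan, C. Ling. One-step generative modeling via unbalanced optimal transport. arXiv:2609.32708, 2026.
- Y. Wu, P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.*, 2019.

## A Unbalanced Transport as an Electrical Network

This section treats a single transport problem, with $U=U_{q,p}$. The self problem is the case $p=q$.

### A.1 A Geometry-Free Moment Bound

Regard the sources $i$ and targets $j$ as the two sides of a complete bipartite graph. For a vertex $v$, let $\mu_v$ be the marginal of $\pi$ at $v$, and let $s_v=\mu_v/w_v$. The minimizer of $\Phi$ is unique and positive, and it is characterized by
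$$c_{ij}+\tau\log(s_is_j)+\varepsilon\log\frac{\pi_{ij}}{w_iw_j}=0.\tag{2}$$
This holds for arbitrary positive masses. It also holds when the plan is restricted to a set of edges covering all vertices, with (2) imposed on those edges. The Hessian of $\Phi$ is positive definite, so $\pi$ depends smoothly on $w$.

**Lemma 1.** *For probability inputs, in the full or a restricted problem,*
$$\sum_{ij}s_i\pi_{ij}\,e^{c_{ij}/(\tau+\varepsilon)}\le1 .$$
*Moreover, each of $\sum_{ij}\pi_{ij}$, $\sum_iw_is_i^2$ and $\sum_jw_js_j^2$ is at most $1$, and*
$$\|U\|_q^2\le\sum_{ij}s_i\pi_{ij}|d_{ij}|^2\le2\tau.$$

*Proof.* Let $S$ be the first sum, and let $|\pi|=\sum\pi_{ij}$. The numbers $\nu_{ij}=\pi_{ij}/s_j$ sum to one, and (2) can be rewritten as
$$s_is_j\,e^{c_{ij}/(\tau+\varepsilon)}=(\mu_iw_j/\nu_{ij})^{1-\lambda}.$$
Jensen's and Hölder's inequalities give
$$|\pi|^2\le\sum_iw_is_i^2\le S=\sum_{ij}\nu_{ij}^\lambda(\mu_iw_j)^{1-\lambda}\le|\pi|^{1-\lambda}.$$
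Hence $|\pi|\le1$ and $S\le1$. The bound for targets follows by symmetry. The last claim follows from Cauchy–Schwarz, $\tau+\varepsilon\le2\tau$, and $|d|^2\le2\tau e^{|d|^2/(4\tau)}$. ∎

### A.2 Response to a Change of Masses

**Exact response.** Put $\chi_v=1$ for targets and $\chi_v=-1$ for sources. Change the masses to $\widetilde w_v=w_ve^{\lambda\xi_v}$, and define potentials by $\chi_v\phi_v=\lambda\xi_v-r\log(\widetilde s_v/s_v)$. Subtracting the two instances of (2) gives
$$\widetilde\pi_{ij}=\pi_{ij}e^{\phi_j-\phi_i},\qquad \widetilde\mu_v=\mu_ve^{\xi_v-\kappa\chi_v\phi_v}.\tag{3}$$
At a maximum of $\phi$ we have $\chi_v(\widetilde\mu_v-\mu_v)\ge0$, and at a minimum the reverse inequality holds. Therefore
$$\min_v\chi_v\xi_v\le\kappa\phi\le\max_v\chi_v\xi_v.\tag{4}$$

**Linear response.** Let $\mathsf L$ be the graph Laplacian with conductances $\pi_{ij}$, and set
$$G=(\mathsf L+\kappa\operatorname{diag}\mu)^{-1}.$$
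This matrix is symmetric and entrywise nonnegative. Write $G_v$ for its $v$-th column. Since $\mathsf L\mathbf 1=0$,
$$\sum_v\mu_vG_v=r\mathbf 1.\tag{5}$$
For functions $f,h$ on the vertices, define
$$(\mathsf Rf)_i=\frac1{w_i}\sum_j\pi_{ij}(f_j-f_i)d_{ij},\qquad F_i(f)=\sum_j\pi_{ij}|f_j-f_i|,$$
$$\mathcal D(f,h)=\sum_{ij}\pi_{ij}(f_j-f_i)(h_j-h_i).$$
Differentiating (3) in a direction $\dot w$ yields
$$\dot U_i=(\mathsf R\dot\phi)_i-\frac{\dot w_i}{w_i}U_i,\qquad \dot\phi=(1+\kappa)\sum_v\chi_vs_v\dot w_v\,G_v.\tag{6}$$

**Lemma 2.** *There are weights $\omega_{ij}\ge0$ with $\sum\omega_{ij}\le2\tau/r^2$ such that, for every $f$,*
$$\|\mathsf Rf\|_q^2\le32\tau\log(er)\sum_i\frac{F_i(f)^2}{w_i}+2\sum_{ij}\omega_{ij}(f_j-f_i)^2.$$

*Proof.* Call an edge long if $|d_{ij}|^2>16\tau\log(er)$. Set $\omega_{ij}=s_i\pi_{ij}|d_{ij}|^2$ on long edges and $\omega_{ij}=0$ otherwise. Split $\mathsf Rf$ into its short and long parts. The triangle inequality on the first and Cauchy–Schwarz on the second give the stated inequality.

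On a long edge,
$$|d|^2\le8\tau e^{|d|^2/(8\tau)}\le8\tau(er)^{-2}e^{|d|^2/(4\tau)}.$$
Lemma 1 now bounds $\sum\omega_{ij}$. ∎

### A.3 Localization of a Unit Current

**Lemma 3.** *For every vertex $v$ and source $i$, we have $F_i(G_v)\le2$. Moreover,*
$$\sum_{i:\ \mu_i\le r\mu_v}F_i(G_v)^2\le2+4\sqrt{2r\log r}.$$

*Proof.* Write $f=G_v$. For every $h\ge0$,
$$\mathcal D(f,h)=h_v-\kappa\sum_{v'}\mu_{v'}f_{v'}h_{v'}\le h_v.\tag{7}$$
Take $h=\mathbf 1\{f>f_i\}$ and then $h=\mathbf 1\{f\ge f_i\}$. In both cases all terms of $\mathcal D(f,h)$ are nonnegative. Thus the current entering $i$ and the current leaving $i$ are each at most one, so $F_i(f)\le2$.

Let $\beta=1/(r\mu_v)$, $f^-=\min(f,\beta)$ and $f^+=\max(f,\beta)$. Then $F_i(f)=F_i(f^-)+F_i(f^+)$. By Cauchy–Schwarz and (7),
$$\sum_{i:\ \mu_i\le r\mu_v}F_i(f^-)^2\le r\mu_v\,\mathcal D(f^-,f^-)\le r\mu_v\,\mathcal D(f,f^-)\le1.$$

Next take $h=\log(f^+/\beta)\ge0$. By (5), $f_v\le r/\mu_v$, so $h_v\le2\log r$. On every edge, $|f_j^+-f_i^+|$ is at most $|f_j-f_i|$ and also at most $(f_i+f_j)|h_j-h_i|$. Hence
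$$\sum_iF_i(f^+)\le\Big(\sum_{ij}\pi_{ij}(f_i+f_j)\Big)^{1/2}\mathcal D(f,h)^{1/2}\le\sqrt{2r\log r},$$
by (5) and (7). Since $F_i(f^+)\le2$, we have $F_i(f)^2\le2F_i(f^-)^2+4F_i(f^+)$. Summing proves the lemma. ∎

## B Upper Bounds on the Velocity Error

By the triangle inequality in $L^2$, it suffices to treat one transport problem with two independent batches.

### B.1 The Upper Bound in Theorem 1

The linear term has second moment at most $\sum_vw_v\|\partial U/\partial w_v\|_q^2$. Put $\sigma_v=w_vs_v^2$, so that $\sum_v\sigma_v\le2$ and $\sigma_v\le N\mu_v^2$. By (6) and Lemma 1,
$$\sum_vw_v\Big\|\frac{\partial U}{\partial w_v}\Big\|_q^2\le8\sum_v\sigma_v\|\mathsf RG_v\|_q^2+4\tau N.$$
We apply Lemma 2 to each $G_v$.

**Long edges.** By (5),
$$\sum_v\sigma_v\big(G_v(j)-G_v(i)\big)^2\le N\Big(\sum_v\mu_v|G_v(j)-G_v(i)|\Big)^2\le4Nr^2.$$
The terms involving $\omega$ therefore contribute at most $C\tau N$.

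**Short edges.** It remains to bound $\sum_{v,i}\sigma_vF_i(G_v)^2/w_i$. By Lemma 3, the pairs with $\mu_i\le r\mu_v$ contribute at most $CN\sqrt{r\log(er)}$.

For the other pairs, $F_i(G_v)\le2$ and (5) give
$$\sum_{v:\ \mu_v<\mu_i/r}\sigma_vF_i(G_v)^2\le\frac{2N\mu_i}r\sum_v\mu_vF_i(G_v)\le4N\mu_i^2.$$
Dividing by $w_i$ and summing over $i$ gives at most $4N$, by Lemma 1. Multiplying by $32\tau\log(er)$ completes the proof. ∎

### B.2 Proof of Theorem 2

**A uniform derivative bound.** Suppose the inputs are probability vectors with $w_v\ge1/(2N)$, and let $|\dot w_v|\le w_v$. Since $\sum_v\mu_v\le2$, equations (5) and (6) and Lemma 3 give
$$\|\dot\phi\|_\infty\le2r,\qquad F_i(\dot\phi)\le8,\qquad \mathcal D(\dot\phi,\dot\phi)\le2\sum_v\mu_v|\dot\phi_v|\le8r.$$
We bound $\Sigma=\sum_iF_i(\dot\phi)^2/w_i$ in three ways.

1. Since $F_i(\dot\phi)\le4r\mu_i$, Lemma 1 gives $\Sigma\le16r^2$.
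2. Since $F_i(\dot\phi)\le8$, we have $\Sigma\le256N^2$.
3. For any $S>0$, Lemma 1 shows that at most $2N/S^2$ sources have $s_i>S$. They contribute at most $256N^2/S^2$. By Cauchy–Schwarz, the others contribute at most $S\,\mathcal D(\dot\phi,\dot\phi)\le8rS$. Taking $S=(N^2/r)^{1/3}$ gives $\Sigma\le264(Nr)^{2/3}$.

Thus $\Sigma\le264\,\Gamma$. Lemmas 1 and 2 now yield
$$\|\dot U\|_q^2\le C\tau\Gamma\log(er).\tag{8}$$

**From the derivative to the sampling error.** Let $\Xi=\max_v|\widehat w_v/w_v-1|$ and $Z=\min(\Xi,\Xi^2)$.

If $\Xi\le1/2$, the masses on the segment from $w$ to $\widehat w$ stay between $w/2$ and $3w/2$. Integrating (8) along this segment gives
$$\|\widehat U-U\|_{\widehat q}^2\le C\tau\Gamma\log(er)\,Z.$$
If $\Xi>1/2$, Lemma 1 gives $\|\widehat U\|_{\widehat q}^2\le2\tau$ and $\|U\|_{\widehat q}^2\le2\tau(1+\Xi)$, so the same bound holds.

The Chernoff bound gives $\mathbb P(Z>z)\le4Ne^{-Bz/(3N)}$, and hence $\mathbb EZ\le CN\log N/B$. Finally, $\mathbb E\|U\|_{\widehat q}^2=\|U\|_q^2$, so the expected error is always at most $8\tau$. ∎

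## C A Lower Bound on the Leading Sensitivity

We first show that a prescribed network on a tree can be realized by the quadratic cost up to an exponentially small error. We then apply this to a path.

### C.1 Realizing a Tree Network

Assume $r\ge C_0\log N$. A *design* consists of:

- a tree whose edges join sources to targets;
- masses $w_v\ge1/N$, with total at most $1/2$ on each side;
- flows $\pi_e\in[(Nr)^{-4},1]$ on its edges, such that $s_is_j\le1/8$ on every edge.

Define the edge costs $c_e$ by (2). Then $\pi$ is optimal for the problem restricted to the tree. Since $r\ge2\log N$,
$$c_e\ge\tau\Big(\log\frac1{s_is_j}-1\Big)\ge\tau.\tag{9}$$

Embed the tree by assigning to each edge a vector of length $\sqrt{2c_e}$. These vectors are either mutually orthogonal or, for a path, all point the same way on a line. In both cases $c_{ij}$ is at least the sum of the edge costs between $i$ and $j$.

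Place the remaining source and target mass at one distant point $x_*=y_*$, and add the edge $x_*y_*$ as a separate component. In the orthogonal embedding, we reach this point from a chosen root along a new orthogonal direction.

**Lemma 4.** *Change the tree masses to $w_ve^{\lambda\xi_v}$ with $\|\xi\|_\infty\le1/10$, and adjust the masses of $x_*,y_*$ to keep both totals equal to one. Let $\widetilde\pi$ be the restricted optimum and $\pi^{\rm full}$ the unrestricted optimum. If $x_*$ is sufficiently distant, then for all such $\xi$,*
$$\|\pi^{\rm full}-\widetilde\pi\|_1\le4e^{-r/2}.$$

*Proof.* Put $\alpha_v=\widetilde w_v\widetilde s_v^{\,-r}$, and set $\bar\pi_{ij}=\alpha_i\alpha_je^{-c_{ij}/\varepsilon}$ for all pairs. By (2), $\bar\pi=\widetilde\pi$ on edges.

Suppose that $i$ and $j$ are joined by a tree path $e_1,\dots,e_{2k+1}$ with $k\ge1$. Express $\alpha_i\alpha_j$ as an alternating product along this path. Equations (3), (4) and (9) give
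$$\bar\pi_{ij}\le e^{\phi_j-\phi_i}\prod_{l\text{ odd}}\pi_{e_l}\prod_{l\text{ even}}\frac{e^{-2c_{e_l}/\varepsilon}}{\pi_{e_l}}\le e^{r/5}\big((Nr)^4e^{-2r}\big)^k.$$
The entries joining the tree to $x_*$ or $y_*$ tend to zero, uniformly in $\xi$, as that point recedes. The total mass $\eta$ of $\bar\pi$ on non-edges is therefore at most $e^{-r}$.

Comparing gradients shows that $\Phi(\gamma)$ differs by a constant from
$$\tau\,\mathrm{KL}(\gamma_1\|\widetilde\pi_1)+\tau\,\mathrm{KL}(\gamma_2\|\widetilde\pi_2)+\varepsilon\,\mathrm{KL}(\gamma\|\bar\pi).$$
This expression equals $\varepsilon\eta$ at $\gamma=\widetilde\pi$. Hence $\mathrm{KL}(\pi^{\rm full}\|\bar\pi)\le\eta$.

We have $\mathrm{KL}(\gamma\|\bar\pi)\ge\sum_{ij}(\sqrt{\gamma_{ij}}-\sqrt{\bar\pi_{ij}})^2$. Cauchy–Schwarz and Lemma 1 then give $\|\pi^{\rm full}-\bar\pi\|_1\le3\sqrt\eta$. Adding $\|\bar\pi-\widetilde\pi\|_1=\eta$ proves the claim. ∎

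### C.2 The Lower Bound in Theorem 1

The hypotheses force both $r$ and $N$ to be large. Set
$$n=\Big\lfloor\frac{\sqrt{r\log r}}{20}\Big\rfloor\le\frac N{20},\qquad g=\frac1{16\sqrt N},\qquad \rho=\frac{\log r}{20n}.$$

**The design.** Take a path $z_{-1},z_0,\dots,z_{2n}$ on the line, with sources at even indices. Let $w_{-1}=1/N$ and $w_0=1/4$. For $k\ge1$, let $w_k=1/N$ if $k$ is even and $w_k=1/(4n)$ if $k$ is odd. The flow $\pi_k$ on the edge $z_kz_{k+1}$ is
$$\pi_{-1}=g,\qquad \pi_k=g\,r^{-2/5}e^{\rho k}\le g\,r^{-3/10}\quad(0\le k<2n).$$
Then $s_{-1}s_0\le1/32$ and $s_0s_1\le n/(4N)$. For $k\ge1$,
$$s_ks_{k+1}\le\frac{n\,r^{-3/5}}{16}\le\frac{r^{-1/20}}{16}.$$
This is a design. By (9), each edge with $k\ge1$ has squared length at least $(\tau\log r)/10$.

**The current reaches the middle of the path.** Let $f=G_{z_{-1}}$ in the restricted network, and let $J_k=\pi_k(f_k-f_{k+1})$. Summing the equation for $f$ on either side of an edge gives
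$$J_k=\kappa\sum_{l>k}\mu_lf_l=1-\kappa\sum_{l\le k}\mu_lf_l\in[0,1].$$
Thus $f$ decreases along the path, and (5) gives $f_{2n}\le r/\sum_l\mu_l$. Also $f_l\le f_{2n}+R_l$, where $R_l=\sum_{k\ge l}1/\pi_k$. For $k\le n$ it follows that
$$1-J_k\le\frac{\sum_{l\le n}\mu_l}{\sum_l\mu_l}+\kappa\sum_{l\le n}\mu_lR_l.$$

The numerator of the fraction is at most $2g+2(n+1)gr^{-7/20}$. The edges with $k\ge3n/2$ make the denominator at least $(n/3)gr^{-13/40}$. The fraction is therefore $O(r^{-1/40})$.

For $l\ge0$ we have $R_l\le2/(\rho\pi_l)$, and for $1\le l\le n$ we have $\mu_l\le2\pi_l$. The indices $1\le l\le n$ thus contribute at most
$$\frac{4\kappa n}\rho=\frac{80n^2}{r\log r}\le\frac15.$$
The indices $l=-1,0$ contribute at most $4\kappa(1+2r^{2/5}/\rho)=O(r^{-1/10})$. Hence $J_k\ge1/2$ for all $k\le n$.

**The velocity response.** Let $\zeta_j$ be the restriction of $\partial U/\partial w_j$ to the sources $z_k$ with $2\le k\le n$. In the restricted network $\zeta_{y_*}=0$, and (6) gives
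$$|\zeta_{z_{-1}}(z_k)|=(1+\kappa)gN^2\big(J_{k-1}|z_k-z_{k-1}|+J_k|z_{k+1}-z_k|\big).$$
Consequently,
$$\|\zeta_{z_{-1}}-\zeta_{y_*}\|_q^2\ge c\,\tau nN^2\log r.\tag{10}$$

We transfer (10) to the full problem using Lemma 4 with $\xi=0$. The two matrices $\mathsf L+\kappa\operatorname{diag}\mu$ differ by $O(e^{-r/2})$ in norm, and both are bounded below by $(Nr)^{-5}/2$. Their inverses therefore differ by at most $(Nr)^Ce^{-r/2}$.

Tree edges have squared length at most $C\tau\log(Nr)$. On non-edges of the full plan, Lemma 1 gives $\pi_{ij}|d_{ij}|\le(2\tau\pi_{ij}/s_i)^{1/2}$. By (6), each $\zeta_j$ changes by at most $\sqrt\tau(Nr)^Ce^{-r/4}$. For large $C_0$, (10) persists with a smaller constant.

Finally, $L_\tau$ is a sum of three independent centered terms, one for each batch. The target batch enters only the cross problem. Keeping that term alone gives
$$A_\tau\ge\sum_{j<j'}w_jw_{j'}\|\zeta_j-\zeta_{j'}\|_q^2\ge\frac1{2N}\|\zeta_{z_{-1}}-\zeta_{y_*}\|_q^2\ge c\,\tau N\sqrt r\log^{3/2}r.\qquad∎$$

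## D The Minimax Lower Bound

We construct a network that collects the positive fluctuations of many target atoms and sends them along one path. We then hide these fluctuations by moment matching.

### D.1 A Rectifying Network

**Parameters.** Let
$$n_0=\min\{(r^2/N)^{1/3},N\},\qquad n=\lceil2^{-13}n_0\rceil,\qquad t=2n+2,$$
$$g=\frac1{32\sqrt{nN}},\qquad m=\lfloor N/16\rfloor.$$
We have $n_0\le\min(N,\sqrt r)$, $n_0N\ge\Gamma$, and $n/r\le(Nr)^{-1/3}+1/r$. Since $N$ and $r$ are large,
$$n\le2^{-12}\min(N,\sqrt r),\qquad g\le3\Gamma^{-1/2},\qquad t/r\le8\Gamma^{-1/2}.\tag{11}$$
Fix $\theta\in[\sqrt\Gamma/r,1]$ and set $\delta=2^{12}\theta\,\Gamma^{-1/2}$. Then $\delta r\ge2^{12}$.

**The design.** Start with a path $z_0,\dots,z_{t+1}$, with sources at even indices.

- The vertices $z_0,z_t,z_{t+1}$ have mass $1/8$.
- The other $n$ sources have mass $1/N$, and the other targets have mass $1/(16n)$.
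- The last edge carries flow $1/64$, and every other path edge carries $g$.

Add $m$ source–target pairs $(x_j,y_j)$, with each atom of mass $2/N$. The edge $x_jy_j$ carries $\pi_c=1/(4N)$. Join each $y_j$ to $z_0$ by an edge carrying $\pi_d=\theta g/m$.

The products $s_is_j$ equal $1/16$ on the edges between $z_1$ and $z_{t-1}$. On every other edge, one endpoint has $s\le1/4$ and the other has $s\le1/8$. The mass and flow conditions also hold, so this is a design. Embed it orthogonally in $\mathbb R^N$ with root $z_0$.

For $u\in[-1/25,1/25]^m$, let $p_u$ give $y_j$ the mass $2(1+u_j)/N$, with $y_*$ absorbing the change. The source $q$ does not depend on $u$, and $(q,p_u)\in\mathcal C_N$. Here $\xi_{y_j}=(1+\kappa)\log(1+u_j)$, and $\xi=0$ elsewhere on the tree. In particular, $\|\xi\|_\infty\le1/10$.

Let $\widetilde\pi_k$ be the restricted optimal flow on $z_kz_{k+1}$.

**Lemma 5.** *For every even $k<t$, the following hold.*

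*(a) If $u_j\le0$ for all $j$, then $\widetilde\pi_k\ge g$.*

*(b) If $u_j\ge2\delta$ for at least half of the indices $j$, then $\widetilde\pi_k\le g-\theta g/8$.*

*Proof.* Define the currents
$$J_k=(-1)^k(g-\widetilde\pi_k)\quad(0\le k<t),\qquad J_{-1}=\sum_j(\widetilde\pi_{z_0y_j}-\pi_d).$$
For $0\le k<t$, equation (3) gives
$$J_k=\begin{cases}g(1-e^{\phi_{k+1}-\phi_k}),&k\text{ even},\\ g(e^{\phi_k-\phi_{k+1}}-1),&k\text{ odd},\end{cases}\qquad J_{k-1}-J_k=\begin{cases}\mu_k(e^{\kappa\phi_k}-1),&k\text{ even},\\ \mu_k(1-e^{-\kappa\phi_k}),&k\text{ odd}.\end{cases}$$
It also shows that the potential of an unperturbed leaf is $\lambda$ times that of its neighbor. Hence
$$J_{t-1}=\mu_t(e^{\kappa\phi_t}-1)+\mu_{t+1}(1-e^{-\kappa\lambda\phi_t}).$$
By backward induction, all the $J_k$ and all the path potentials have the sign of $\phi_t$. Moreover, $|J_k|$ does not decrease as $k$ decreases.

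In case (a), (4) gives $\phi_t\le0$, which proves the claim. In case (b), it suffices to show $J_{t-1}>\theta g/8$. Suppose instead that $J_{t-1}\le\theta g/8$.

*Step 1: the current and potential at $z_0$ are small.* We claim that
$$J_{-1}\le\theta g/4,\qquad \phi_0\le\theta(8gr+t)\le\delta r/8.\tag{12}$$
The last inequality follows from (11). The other two are immediate if $\phi_t\le0$, so assume $\phi_t>0$. Since $\mu_t\ge1/64$, we have $\phi_t\le8\theta gr$.

Suppose that $J_l\le\theta g/4$ for all $k\le l<t$. Then $\phi_l-\phi_{l+1}\le2J_l/g\le\theta$, so $\phi_l\le\theta(8gr+t)$ for these $l$. Also $\mu_l\le2g$, and $\kappa\phi_l\le1/10$ by (4). Thus $J_{l-1}-J_l\le4g\kappa\phi_l$. Summing and using (11) gives
$$J_{k-1}\le\theta g\Big(\frac18+32gt+\frac{4t^2}r\Big)\le\frac{\theta g}4.$$
Induction down to $k=0$ proves (12).

*Step 2: the pairs force a larger current.* Take $j$ with $u_j\ge2\delta$, so that $\xi_{y_j}\ge\delta$. If $\phi_{y_j}\ge\delta r/4$, then (3) and (12) give
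$$\widetilde\pi_{z_0y_j}\ge\pi_de^{\delta r/8}\ge4\pi_d.$$
Otherwise $\widetilde\mu_{y_j}\ge\pi_ce^{3\delta/4}$, while the leaf relation gives $\widetilde\pi_{x_jy_j}=\pi_ce^{\kappa\lambda\phi_{y_j}}\le\pi_ce^{\delta/4}$. Therefore
$$\widetilde\pi_{z_0y_j}\ge\frac{\pi_c\delta}2=\frac\delta{8N}\ge\frac{128\,\theta g}N\ge4\pi_d.$$
There are at least $m/2$ such indices, and all other flows are nonnegative. Hence $J_{-1}\ge2m\pi_d-m\pi_d=\theta g$, contradicting (12). ∎

**Separation of the velocities.** Let $k\in\{2,4,\dots,2n\}$, and let $e_k$ be the unit vector from $z_k$ to $z_{k+1}$. By orthogonality,
$$\langle U_{q,p_u}(z_k),e_k\rangle=N|z_{k+1}-z_k|\sum_{l>k,\ l\text{ odd}}\pi^{\rm full}_{z_kz_l}.$$
By Lemma 4, the sum is within $4e^{-r/2}\le\theta g/32$ of $\widetilde\pi_k$. The self term does not depend on $u$. Thus every value of $\langle V(z_k),e_k\rangle$ in case (a) exceeds every value in case (b) by at least
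$$h:=N\sqrt\tau\,\theta g/16.\tag{13}$$

### D.2 Indistinguishable Target Batches

**Moment-matched priors.** Let $K=2\lceil\log_2N\rceil$. Set $a_k=\cos(k\pi/K)$ for $0\le k\le K$, and $a_*=1+K^{-2}$. Lagrange interpolation gives coefficients $b_k$, of sign $(-1)^k$, such that
$$f(a_*)=\sum_kb_kf(a_k)\qquad\text{for every polynomial $f$ of degree at most $K$.}$$
Taking $f$ to be the Chebyshev polynomial $T_K$ gives $\sum_k|b_k|=T_K(a_*)\le\cosh\sqrt2<2.2$.

Let one measure put mass $b_k$ at $a_k$ for even $k$. Let another put mass $1$ at $a_*$ and mass $|b_k|$ at $a_k$ for odd $k$. Their moments agree through order $K$, and their common total mass is at most $1.6$.

Normalize both measures and push them forward by $a\mapsto2\delta K^2(a-1)$. With $\Delta=4\delta K^2$, we obtain laws $P_0,P_1$ on $[-\Delta,\Delta]$ whose moments agree through order $K$, and
$$P_0(u\le0)=1,\qquad P_1(u=2\delta)\ge5/8.$$
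Since $\sqrt\Gamma\ge\min(r,N^{1/3})$, the hypotheses on $N$ and $r$ ensure $\Delta\le1/25$.

Draw the $u_j$ independently from $P_0$ or from $P_1$. Under $P_0$, case (a) always holds. Under $P_1$, Hoeffding's inequality shows that case (b) fails with probability at most $e^{-m/32}\le1/N$.

**Total variation.** Refine the observation by splitting off from $y_*$, for each $j$, a label $j'$ of mass $2(1-u_j)/N$. This cannot decrease total variation. Each pair $\{y_j,j'\}$ now has mass $4/N$, and the other labels have masses independent of $u$.

Condition on the pair or other label of every sample, and let $n_j\sim\operatorname{Bin}(B,4/N)$ be the count in pair $j$. Within that pair we observe $n_j$ signs $\epsilon_l$, independently of the other pairs. Their density relative to fair signs is
$$\mathbb E\prod_l(1+u\epsilon_l)=\sum_S\mathbb E[u^{|S|}]\prod_{l\in S}\epsilon_l.$$
By Parseval's identity and moment matching, the total variation between the two laws for this pair is at most
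$$\Big(\sum_{k>K}\binom{n_j}k\Delta^{2k}\Big)^{1/2}.$$

We have $\mathbb E\binom{n_j}k\le(4eB/(Nk))^k$. Suppose that
$$16eB\Delta^2\le NK.\tag{14}$$
Summing over $j$ and applying Jensen's inequality shows that the two laws of the target batch are within $m2^{-K}\le1/N$ in total variation.

For a small absolute constant $c_1$, condition (14) holds with
$$\theta^2=\min\Big\{1,\ \frac{c_1N\Gamma}{B\log^3N}\Big\}.$$
This choice satisfies $\theta\ge\sqrt\Gamma/r$ whenever $B\le c_1Nr^2/\log^3N$.

### D.3 Proofs of Theorem 3 and Corollary 2

**Theorem 3.** Take the targets $p_u$ with $u$ in the support of either product prior. Condition on the two source batches, which are independent of $u$ and of the target batch. Consider a source sample located at $z_k$, with $k\in\{2,4,\dots,2n\}$.

Thresholding the estimate of $\langle V(z_k),e_k\rangle$ at the midpoint of the gap (13) defines a test between the priors. Its two error probabilities sum to at least $1-1/N$. Whenever the test errs and the corresponding case (a) or (b) holds, the estimation error is at least $h/2$.

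Under the equal mixture of the priors, the estimation error is therefore at least $h/2$ with probability at least $1/2-1/N\ge1/4$. These sources have total mass $n/N$. The average risk, and hence the maximum risk, is at least
$$\frac nN\cdot\frac{h^2}{16}=2^{-22}\,\tau\theta^2.\qquad∎$$

**Corollary 2.** In this range $\theta=1$. Let $W$ equal $\sqrt{N/n}\,e_k$ at $z_k$ for $k=2,4,\dots,2n$, and zero elsewhere, so that $\|W\|_q=1$. By (13) and Lemma 1, the two prior means of $\langle V,W\rangle_q$ differ by at least
$$\frac{\sqrt\tau}{512}-\frac{C\sqrt\tau}N.$$

On the other hand, $\langle\overline V,W\rangle_q=\mathbb E\langle\widehat V,W\rangle_{\widehat q}$. Its self term does not depend on $u$. By Lemma 1, the conditional expectation of its cross term given the target batch is at most $\sqrt{2\tau}$ in absolute value. The total variation bound shows that its two prior means differ by at most $C\sqrt\tau/N$.

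For large $N$, some $u$ therefore satisfies
$$\|\overline V-V\|_q\ge|\langle\overline V-V,W\rangle_q|\ge\frac{\sqrt\tau}{2048}.\qquad∎$$
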